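# A Speed Limit for Perpetual Flight: Open-Loop Suspension on Stiff Cables at Every Speed Takes Six Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three carriers that never stop can keep a cable-suspended rigid load in equilibrium, however fast they fly their paths. This work determines when that equilibrium is stable at high speed. The cables are massless spring-dampers. The carriers track periodic analytic paths without load feedback, and no path lies in a plane through its attachment point.

With five carriers or fewer, every such flight is unstable above an explicit speed, once the cables are stiff enough relative to the flight frequency. This speed limit is independent of the damping, and it is attained in the limit of small circular paths. With six carriers or more, an arbitrarily small constant internal force makes every such flight locally exponentially stable at any given speed, on sufficiently stiff damped cables. Both results allow the cables to pass through singular configurations. Stiffness is essential to the obstruction: with drag on the load, three sufficiently fast carriers on suitably soft undamped cables hold it stably.

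## I. Introduction

Fixed-wing aircraft are attractive for cable transport because of their endurance, but they cannot hover. Circling vehicles have therefore been studied as a way to lift point masses [6], [7].

For a rigid load, Gabellieri and Franchi showed that three is the smallest number of non-stop carriers compatible with a constant pose on fixed-length cables [2]. Gabellieri, Shen, Paolucci and Franchi constructed such flights for every $n\ge3$, using internal forces along a Hamiltonian cycle [1]. Van Goor, Gabellieri and Franchi described the full manifold of admissible forces [3]. Variable cable lengths were treated in [4], and a controller that measures the load was proposed and simulated in [5].

The theorems in [1]–[4] establish *equilibrium*: a load placed exactly at rest in the desired pose stays there. Equilibrium survives any increase of the flight frequency, and [1] uses this freedom to reach a required minimum speed. To hold a real load, the equilibrium must also be *stable*.

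For hovering carriers or fixed anchors, stability is well studied, and fewer than six cables can provide it [8]–[11]. For non-stop carriers of a rigid load, the evidence known to us consists of simulations and experiments. It leaves open whether the scheme works at the speed that an aircraft may need.

This work answers that question for carriers that track prescribed periodic analytic paths, none contained in a plane through its attachment point. The class includes all the trajectories constructed in [1]. The contributions are the following.

1. **A speed limit.** For $n\le5$, every such flight is unstable on sufficiently stiff cables once the minimum carrier speed exceeds an explicit value $v_*$ (Theorem 1). No choice of cycle, phases, pretension or viscous damping removes the limit.
2. **Six carriers suffice.** For $n\ge6$, almost every small constant internal force makes the flight stable at any given speed on sufficiently stiff damped cables (Theorem 1).
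3. **Sharpness.** For regular planar loads and small circles, $v_*$ converges to the exact stability threshold (Proposition 3). This includes the four-carrier design of [1].
4. **A passive remedy.** With drag on the load and suitably soft undamped cables, sufficiently fast flight is stable for every $n\ge3$ (Proposition 2).

The mechanism is that of the classical bead on a rotating hoop. Fewer than six cables leave the load some free directions. Non-stop flight forces those directions to turn, and the resulting centrifugal effect eventually exceeds the restoring effect of the tensions.

Several tools are borrowed. Excluding multipliers from the unit circle through positivity of the action on quasi-periodic variations is a classical idea [12], [13]. The passage from stiff springs to constraints goes back to Rubin and Ungar [14]; see also [15]. Those results require nondegenerate constraints, whereas the symmetric flights of [1] lose rank twice per period. We handle these instants with weights of the kind used for weakly hyperbolic equations [16]. The soft-cable argument follows the strong-stability theory of periodic Hamiltonian systems [17].

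Sec. II gives the model and the problem. Sec. III proves the main theorem. Sec. IV gives a stability test, discusses the free parameters, and treats uniformly attached planar loads. Sec. V concludes.

## II. Problem Statement

### A. Kinematics

Place the origin at the center of mass of the load in its desired pose. The attachment points $b_1,\dots,b_n\in\mathbb R^3$, expressed in the world frame, are distinct and not all collinear.

A small displacement of the load is $x=(p,\phi)\in\mathbb R^6$, where $p$ is a translation and $\phi$ a rotation vector. To first order, it moves the $i$-th attachment point by
$$u_i(x)=p+\phi\times b_i=G_i^\top x,\qquad\text{where}\quad G_if_i=(f_i,\ b_i\times f_i).$$
The grasp matrix is $G=[G_1\cdots G_n]$, and the elements of $\ker G$ are the *internal forces*. Since the points are not collinear,
$$\|x\|_B^2:=\sum_i|u_i(x)|^2$$
defines a norm.

### B. Statics

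Let $m_L$ be the load mass and $w_0=(m_Lge_3,0)$. A prime denotes differentiation with respect to a phase variable $s$.

A **plan** is a $2\pi$-periodic real-analytic force trajectory $f(s)=(f_1(s),\dots,f_n(s))$ such that, for all $s$ and $i$,
$$Gf=w_0,\qquad T_i:=|f_i|>0,\qquad q_i'\ne0\quad\text{where } q_i:=f_i/T_i,$$
and which satisfies the following condition.

**Assumption 1.** For each $i$, the directions $q_i(s)$, $s\in\mathbb R$, span $\mathbb R^3$.

A non-stop carrier that violates Assumption 1 flies complete great circles around its attachment point.

Equilibrium forces of the form $f_i=f_{0i}+f_{1i}\cos s+f_{2i}\sin s$ give a plan whenever each triple $f_{0i},f_{1i},f_{2i}$ is linearly independent. Each $q_i$ then stays in a cone of half-angle below $\pi/2$. The flights of [1] have this form. Such plans exist whenever $n\ge4$ and no $n-1$ attachment points are collinear. Indeed, an internal force can then take any value at any one point [3, Lemma 1], so generic coefficients work.

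Let $L_i$ be the cable rest lengths and $L=\max_iL_i$. The plan is flown at frequency $\xi$ by setting $s=\xi t$. Its minimum carrier speed, computed on unstretched cables, is
$$v=\xi v_1,\qquad v_1:=\min_{i,s}L_i|q_i'(s)|.$$

Let $J(s)$ be the $n\times6$ matrix with rows $q_i^\top G_i^\top$. The **rank of the plan** is
$$r=\max_s\operatorname{rank}J(s)\le\min(n,6).$$
A phase is *regular* if the rank of $J$ there is $r$, and *singular* otherwise. By analyticity, a period contains finitely many singular phases.

### C. Dynamics

As in the simulations of [1], each cable is a massless spring-damper. At length $\ell_i$ its tension is $k(\ell_i-L_i)+c\dot\ell_i$. We write $c=\zeta\sqrt k$ with $\zeta\ge0$ fixed, so that the damping ratio does not change with $k$. The load has mass matrix $M=\operatorname{diag}(m_LI_3,I_L)>0$ and a constant symmetric viscous drag matrix $D\ge0$.

Carrier $i$ follows the path $b_i+\ell_i(t)q_i(\xi t)$, where $\ell_i$ is the periodic solution of
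$$k(\ell_i-L_i)+c\dot\ell_i=T_i(\xi t).$$
This compensates for the stretch, so the desired pose is an exact equilibrium. Note that $0<\ell_i-L_i\le\max T_i/k$. Near the equilibrium all cables remain taut.

A displacement $x$ changes the $i$-th length by $-q_i\cdot u_i$ and the $i$-th direction by $-\Pi_iu_i/\ell_i$, where $\Pi_i=I_3-q_iq_i^\top$. It changes the moment arm by $\phi\times b_i$. The linearized Newton–Euler equations are therefore
$$M\ddot x+D\dot x+K_kx+J^\top\Big(k+c\frac{d}{dt}\Big)(Jx)=0,\tag{1}$$
where
$$x^\top K_kx=\sum_i\frac{T_i}{\ell_i}|\Pi_iu_i|^2+\sum_i(\phi\times b_i)\cdot(\phi\times f_i).\tag{2}$$
The matrix $K_k$ is symmetric because $\sum_i b_i\times f_i=0$. Let $K(s)$ be the same matrix with $L_i$ in place of $\ell_i$. Then $K_k\to K$ uniformly as $k\to\infty$.

With $h=1/\xi$ and $\kappa=k/\xi^2$, equation (1) becomes
$$Mx''+hDx'+h^2K_kx+\kappa J^\top Jx+\zeta\sqrt\kappa\,J^\top(Jx)'=0.\tag{3}$$

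We call the load *stable* if the equilibrium of the nonlinear system is locally exponentially stable, and *unstable* if it is not Lyapunov stable.

**Problem 1 (Stable suspension at every speed).** Say that a plan is *stable at every speed* if, for each $\xi>0$, the load is stable for all sufficiently large $k$. Determine which plans have this property. For the others, bound the speed at which they can hold the load.

## III. Proposed Methodology

### A. Preliminaries on periodic systems

We use two classical facts.

- **Linearization** [19]. An equilibrium of a smooth periodic system is locally exponentially stable if all its Floquet multipliers have modulus below one. It is unstable if some multiplier has modulus above one.
- **Rellich's theorem** [18, Ch. II, §6]. A real symmetric matrix depending analytically on $s\in\mathbb R$ has an orthonormal eigenbasis depending analytically on $s$.

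Apply the second fact to $J^\top J$. The eigenvectors whose eigenvalues vanish identically span an analytic family of subspaces $V(s)\subseteq\ker J(s)$ of dimension $6-r$. Equality holds at regular phases, so $V$ is periodic.

The space $V(s)$ consists of the free directions of the load. Motion confined to it obeys the **reduced equation**
$$x(s)\in V(s),\qquad Mx''+hDx'+h^2Kx\ \perp\ V(s).\tag{4}$$
In any smooth basis of $V(s)$, this is a regular second-order system. It has $2(6-r)$ multipliers, which depend continuously on $h\ge0$.

**Example 1.** Attach four cables of length $L$ at the consecutive corners of a horizontal square centered at the center of mass. Take $D=0$ and
$$f_j=\tfrac{m_Lg}{4}\big(e_3+(-1)^j\tan\theta\,e(s)\big),\qquad e(s)=(\cos s,\sin s,0).$$
The translation along $e'(s)$ is free. A force along $e(s)$ at the center of mass lies in the range of $J^\top$. Hence $x=(y\,e',0)$ solves (4) exactly when
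$$\ddot y+\Big(\frac{g}{L\cos\theta}-\xi^2\Big)y=0.$$
This is the linearized bead on a rotating hoop. It has growing solutions when $v^2>gL\sin^2\theta/\cos\theta$. For $L=0.8$ m and $\theta=20^\circ$, the threshold is about $1$ m/s.

### B. Displacements orthogonal to a turning cable

If $x(s)\in V(s)$, then each $u_i$ stays orthogonal to $q_i$. We show that such a vector must keep changing.

Parametrize the spherical curve $q_i$ by arclength $\sigma$. Call a $C^1$ field $u(\sigma)\in\mathbb C^3$ *admissible* if $q_i\cdot u=0$ and a shift by one period multiplies $u$ by a constant of modulus one. Let $\Gamma_i$ be the least constant such that
$$\int|u|^2\,d\sigma\le\Gamma_i\int|u_\sigma|^2\,d\sigma\tag{5}$$
for all admissible fields. The integrals extend over one period.

**Lemma 1.** *The constant $\Gamma_i$ is finite. Moreover:*

1. *If $q_i$ stays in a cone of half-angle $\theta<\pi/2$ and the path $L_iq_i$ has radius of curvature at least $\varrho$, then*
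$$\Gamma_i\le1+\frac{3L_i}{2\varrho}\tan\theta+\frac{25}{4}\tan^2\theta.\tag{6}$$
2. *If $q_i$ describes a circle of angular radius $\theta$ with $\tan^2\theta<8$, then*
$$\Gamma_i\le\Big(\frac12-\frac{\tan^2\theta}{16}\Big)^{-1}.\tag{7}$$

*Proof.* Drop the index $i$. If no finite constant existed, there would be admissible fields with $\int|u|^2=1$ and $\int|u_\sigma|^2\to0$. A subsequence would converge uniformly over a period to a nonzero constant vector orthogonal to every $q(\sigma)$. This contradicts Assumption 1.

Let $\tau=q_\sigma$ and $\nu=q\times\tau$, and let $\gamma$ be the geodesic curvature. Then $\tau_\sigma=-q+\gamma\nu$ and $\nu_\sigma=-\gamma\tau$. For $u=a\tau+b\nu$,
$$|u_\sigma|^2=|\nabla u|^2+|a|^2,\qquad \nabla u:=(a_\sigma-\gamma b)\tau+(b_\sigma+\gamma a)\nu.\tag{8}$$

*Part 1.* A shift by one period permutes the real fields $\operatorname{Re}(e^{\mathrm i\varphi}u)$, $\varphi\in[0,2\pi]$. Let $\langle\cdot\rangle$ denote the mean over $\varphi$ and over one period. Boundary terms cancel in this mean. It suffices to prove (5) in the mean for these real fields, which we again call $u$.

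Let $e$ be the unit axis of the cone and set $X=u\cdot(e\times q)$. Then
$$|X|\le|u|\sin\theta,\qquad X_\sigma=b\,(e\cdot q)+\nabla u\cdot(e\times q).$$
Write $(a,b)=|u|(\sin\psi,\cos\psi)$ and define
$$\Psi(a,b)=|u|F(\psi),\qquad F(\psi)=\cos\psi\,\big(1+\tfrac12\sin^2\psi\big).$$
Direct calculation gives
$$F_\psi=-\tfrac32\sin^3\psi,\qquad F^2=1-\tfrac34\sin^4\psi-\tfrac14\sin^6\psi.$$
Hence $|\Psi|\le|u|$ and $|\operatorname{grad}\Psi|^2=F^2+F_\psi^2\le9/4$. Also $b\Psi\ge b^2$. By (8),
$$\Psi_\sigma=\gamma|u|F_\psi+\operatorname{grad}\Psi\cdot\nabla u.$$

The product $X\Psi$ is $C^1$, including where $u=0$. Using $|\gamma|\le L_i/\varrho$ and $|u|^2|F_\psi|\le\frac32a^2$, we obtain
$$0=\langle(X\Psi)_\sigma\rangle\ge\cos\theta\,\langle b^2\rangle-\sin\theta\Big(\frac{3L_i}{2\varrho}\langle a^2\rangle+\frac52\langle|u||\nabla u|\rangle\Big).$$
With $\alpha=1+\frac{3L_i}{2\varrho}\tan\theta$ and $\beta=\frac52\tan\theta$, this gives
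$$\langle|u|^2\rangle\le\alpha\langle a^2\rangle+\beta\langle|u||\nabla u|\rangle.$$
Put $\lambda=\alpha+\beta^2/2$ and use $\beta|u||\nabla u|\le\lambda|\nabla u|^2+\beta^2|u|^2/(4\lambda)$. Then
$$\Gamma\le\frac{4\lambda^2}{4\lambda-\beta^2}=\frac{(2\alpha+\beta^2)^2}{4\alpha+\beta^2}\le\alpha+\beta^2,$$
which is (6).

*Part 2.* Here $\gamma^2=\cot^2\theta$ is constant. Expand $(a,b)$ in orthogonal modes $e^{\mathrm i\omega\sigma}$ with $\omega$ real. On each mode, the least eigenvalue of the form (8) is
$$\omega^2+\gamma^2+\tfrac12-\sqrt{\tfrac14+4\gamma^2\omega^2}\ \ge\ \frac12-\frac1{16\gamma^2}.$$
The inequality follows from $\sqrt z\le z/(4\gamma^2)+\gamma^2$. ∎

### C. Instability of the reduced equation

Suppose $r\le5$. Let $\underline m>0$, $\overline m$, $\overline d$ and $k_g$ be the best nonnegative constants in
$$\underline m\|x\|_B^2\le x^\top Mx\le\overline m\|x\|_B^2,\qquad x^\top Dx\le\overline d\|x\|_B^2\qquad(x\in\mathbb R^6),$$
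$$x^\top K(s)x\le k_g\|x\|_B^2\qquad(s\in\mathbb R,\ x\in V(s)).$$
With $\Gamma=\max_i\Gamma_i$, define the **speed limit**
$$\boxed{\,v_*=L\sqrt{\Gamma k_g/\underline m}\,}\tag{9}$$
It does not depend on $D$, $\zeta$ or $k$.

**Lemma 2.** *If $v>v_*$, or if $h=0$, then (4) has exactly $6-r$ multipliers outside the unit circle and $6-r$ inside it. For $v>v_*$, the growth rate $\lambda=\xi\ln|z|/(2\pi)$ of each outer multiplier $z$ satisfies*
$$\overline m\lambda^2+\overline d\lambda\ge\frac{\underline m\,(v^2-v_*^2)}{L^2\Gamma}.\tag{10}$$

*Proof.* Let $z$ be a multiplier with $|z|=e^{2\pi\alpha}$ and $\alpha\ge0$. Write a corresponding complex Floquet solution as $x=e^{\alpha s}y(s)$. Then $y(s)$ lies in the complexification of $V(s)$, and a shift by $2\pi$ multiplies $y$ by $z/|z|$.

Pair (4) with $y$, take real parts, and integrate over a period. The boundary terms cancel, leaving
$$\alpha^2\!\int y^*My+\alpha h\!\int y^*Dy=\int y'^*My'-h^2\!\int y^*Ky.\tag{11}$$

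Each $u_i=u_i(y)$ is admissible, and $d\sigma/ds=|q_i'|\ge v_1/L$. Therefore
$$\int|u_i'|^2ds\ge\frac{v_1}{L}\int|(u_i)_\sigma|^2d\sigma\ge\frac{v_1}{L\Gamma}\int|u_i|^2d\sigma\ge\frac{v_1^2}{L^2\Gamma}\int|u_i|^2ds.$$
Since $u_i'=u_i(y')$, summing over $i$ and substituting in (11) gives
$$\overline m\alpha^2+\overline d h\alpha\ge\frac{\underline m v_1^2}{L^2\Gamma}-h^2k_g.\tag{12}$$
Under either hypothesis the right side is positive. Thus no multiplier lies on the unit circle. Multiplying (12) by $\xi^2$ gives (10).

The right side of (12) stays positive as $h$ decreases to zero, so the number of outer multipliers does not change. At $h=0$, equation (4) conserves the skew form $x_1^\top Mx_2'-x_1'^\top Mx_2$ on pairs of solutions. This form is nondegenerate because $M$ is positive definite on $V(s)$. The period map is thus symplectic, and its multipliers occur in reciprocal pairs. Exactly half of them lie outside the circle. ∎

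### D. From the reduced equation to elastic cables

We now compare (3) with (4). At a singular phase some elastic frequencies fall to zero, however large $\kappa$ is. The next lemma shows that this does not affect the limit.

**Lemma 3.** *Consider (3) along a sequence with $\kappa\to\infty$, $h\to h_0\in[0,\infty)$, and $K_k\to K$ uniformly. Counted with multiplicity, $2(6-r)$ of its multipliers converge to those of (4) at $h_0$. If $\zeta>0$, the other $2r$ converge to zero.*

*Proof.* The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform along the sequence.

*Step 1: coordinates.* Replacing $x$ by $M^{1/2}x$, assume $M=I$. Let $U(s)$ be an analytic orthogonal matrix that diagonalizes $J^\top J$. The columns $a_j$ of $JU$ are mutually orthogonal. Put $\sigma_j=|a_j|$ and $\Sigma=\operatorname{diag}(\sigma_j)$. Call $j$ *slow* if $a_j\equiv0$, and *fast* otherwise.

For $x=Uw$, equation (3) reads
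$$w''+Cw'+Bw+\kappa\Sigma^2w+\zeta\sqrt\kappa\,(\Sigma^2w'+Nw)=0,\tag{13}$$
where
$$C=2U^\top U'+hU^\top DU,\qquad B=U^\top(U''+hDU'+h^2K_kU),\qquad N_{jl}=a_j\cdot a_l'.$$
The matrices $C$, $C'$ and $B$ converge uniformly over a period. Since $a_j\cdot a_l'=-a_j'\cdot a_l$ for $j\ne l$,
$$|N_{jl}|\lesssim\min(\sigma_j,\sigma_l).\tag{14}$$

*Step 2: weights.* Take $s=0$ regular. Divide $[0,2\pi]$ into finitely many intervals with regular endpoints. Each contains at most one singular phase $s_0$, and the last contains none.

Fix one interval. For fast $j$, let $2m_j$ be the order of vanishing of $\sigma_j^2$ at $s_0$, with $m_j=0$ if $\sigma_j$ has no zero in the interval. For slow $j$, set $m_j=\infty$. Define $\omega_j$ and $d_j$ as follows.

- If $m_j=\infty$, set $\omega_j=d_j=1$.
- If $m_j=0$, set $\omega_j=\sqrt\kappa\,\sigma_j$ and $d_j=1$.
- Otherwise, set $\delta_j=\kappa^{-1/(2m_j+2)}$, $d_j=\delta_j+|s-s_0|$, and
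$$\omega_j^2=\kappa\sigma_j^2+\delta_j^{-2}\chi\big((s-s_0)/\delta_j\big).$$

Here $\chi\ge0$ is a fixed smooth function, equal to one on $[-1,1]$ and supported in $[-2,2]$.

In the third case $\delta_j^{-2}=\kappa\delta_j^{2m_j}$. Hence
$$\omega_j\asymp\sqrt\kappa\,d_j^{m_j}\asymp\sqrt\kappa\,|s-s_0|^{m_j}+\delta_j^{-1},$$
and the first two derivatives of $\omega_j^2$ are $O(\omega_j^2/d_j)$ and $O(\omega_j^2/d_j^2)$.

Put $\rho_j=\omega_j^{-1/2}$. In all three cases it follows that
$$\omega_j\ge\sqrt\kappa\,\sigma_j,\qquad\omega_j\gtrsim1,\qquad \omega_j\lesssim\omega_l\ \text{ if }m_j\ge m_l,\tag{15}$$
$$|\rho_j\rho_j'|\lesssim\frac1{\omega_jd_j}\lesssim1,\qquad\sqrt\kappa\,\sigma_j^2|\rho_j\rho_j'|\lesssim\frac{\sigma_j}{d_j}\lesssim1.\tag{16}$$
Moreover,
$$\varepsilon_j:=\frac{\omega_j^2-\kappa\sigma_j^2}{\omega_j}-\rho_j\rho_j''\qquad\text{satisfies}\qquad\int|\varepsilon_j|\,ds\lesssim1.\tag{17}$$
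This is clear in the first two cases. In the third, the first term is $O(\delta_j^{-1})$ and is supported on an interval of length $4\delta_j$. The second term is $O(\delta_j/d_j^2)$, whose integral is bounded.

*Step 3: a uniform bound.* Split $C=C^++C^-$. The matrix $C^+$ keeps the entries $(j,l)$ with $m_j>m_l$, and $C^-$ keeps the rest. With $\pi=w'+C^+w$, equation (13) becomes
$$w'=\pi-C^+w,$$
$$\pi'=-\kappa\Sigma^2w-\zeta\sqrt\kappa\,\Sigma^2\pi-C^-\pi+\tilde Bw+\zeta\sqrt\kappa\,(\Sigma^2C^+-N)w,$$
where $\tilde B=C^-C^++(C^+)'-B$ is bounded.

Define
$$X_j=w_j/\rho_j,\qquad Y_j=\rho_j\pi_j-\rho_j'w_j,\qquad \mathcal E=(|X|^2+|Y|^2)^{1/2}.$$
By (16), $\rho_j\pi_j=Y_j+\rho_j\rho_j'X_j=O(\mathcal E)$. Differentiation gives
$$X_j'=\omega_jY_j-(C^+w)_j/\rho_j,\qquad Y_j'=\rho_j\pi_j'-\rho_j''w_j+\rho_j'(C^+w)_j.$$

The splitting of $C$ and (15) control both coupling terms:
$$\frac{(C^+w)_j}{\rho_j}=\sum_lC^+_{jl}\sqrt{\frac{\omega_j}{\omega_l}}\,X_l=O(\mathcal E),\qquad\rho_j(C^-\pi)_j=\sum_lC^-_{jl}\sqrt{\frac{\omega_l}{\omega_j}}\,\rho_l\pi_l=O(\mathcal E).$$
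By (14) and (15), the quantities $\rho_j\rho_l$, $\sqrt\kappa\,\sigma_j^2\rho_j^2$ and $\sqrt\kappa\,N_{jl}\rho_j\rho_l$ are bounded. Together with (16), this yields
$$X_j'=\omega_jY_j+O(\mathcal E),\qquad Y_j'=-\omega_jX_j-\zeta\sqrt\kappa\,\sigma_j^2Y_j+\varepsilon_jX_j+O(\mathcal E).\tag{18}$$
Thus $(\mathcal E^2)'\lesssim(1+\sum_j|\varepsilon_j|)\mathcal E^2$. By (17) and Gronwall's inequality, $\mathcal E$ grows by at most a bounded factor on the interval.

At either endpoint, for large $\kappa$,
$$\mathcal E^2\asymp\sum_{j\text{ slow}}(w_j^2+w_j'^2)+\sum_{j\text{ fast}}\big(\kappa^{1/2}w_j^2+\kappa^{-1/2}w_j'^2\big),\tag{19}$$
because $C^+w$ involves only fast components of $w$. The right side does not depend on the interval chosen. Hence $\mathcal E(s)\lesssim\mathcal E(0)$ throughout the period.

*Step 4: the period map.* Consider solutions with $\mathcal E(0)\le1$. Write $y$ and $z$ for the slow and fast parts of $w$. For fast $j$ we have $\min_s\omega_j\to\infty$, so $z\to0$ uniformly.

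The slow rows of (13) contain no $\kappa$. Let the subscripts $s$ and $f$ denote slow and fast blocks, and put $\eta=y'+C_{sf}z$. These rows read
$$y'=\eta+O(|z|),\qquad \eta'=-C_{ss}\eta-B_{ss}y+O(|z|).$$
Without the error terms, this is (4). Therefore $(y,y')$ differs by $o(1)$ from the solution of (4) at $h_0$ with the same initial values, uniformly over the solutions considered.

Let $P(s)$ be the orthogonal projector onto $V(s)$. Set $x_V=Px$ and $x_\perp=x-x_V$. The coordinates
$$\big(x_V,\ Px_V';\ \ \kappa^{1/4}x_\perp,\ \kappa^{-1/4}(I-P)x_\perp'\big)$$
are defined periodically in $s$, and their norm is equivalent to (19). In these coordinates the period map of (3) is bounded. Each of its limit points has the form
$$\begin{pmatrix}\Phi&0\\ *&*\end{pmatrix},$$
where $\Phi$ is the period map of (4). This proves the first assertion.

Now let $\zeta>0$. On the last interval, every fast $\sigma_j$ is bounded below. Take $W=X_j^2+Y_j^2+2\beta X_jY_j$ with a small fixed $\beta>0$. By (18),
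$$W'\le-c_0\sqrt\kappa\,W+O(1)$$
for some $c_0>0$. Hence $W(2\pi)\to0$, and both starred blocks vanish. ∎

### E. Rank of a plan with six or more carriers

Six cables need not give rank six, as Sec. IV-C shows. The equilibrium constraint, however, never forces the rank to be deficient.

**Lemma 4.** *Let $n\ge6$ and let $f$ be a plan. For almost every sufficiently small $\eta\in\ker G$, the trajectory $f+\eta$ is a plan of rank six.*

*Proof.* The conditions defining a plan survive the addition of a small constant internal force. Let $\mathcal F=\{F:GF=w_0\}$, and let $\hat J(F)$ have rows $F_i^\top G_i^\top$. Its minors are polynomials on the affine space $\mathcal F$. It therefore suffices to find one point of $\mathcal F$ where its rank is six.

Suppose the maximal rank on $\mathcal F$ is at most five. Choose $F$ of maximal rank such that:

- (i) no $F_i$ is parallel to the plane of three non-collinear attachment points;
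- (ii) no $G_iF_i$ is a multiple of $w_0$.

This is possible. By Assumption 1, conditions (i) and (ii) exclude only finitely many proper affine subspaces of $\mathcal F$.

Take nonzero $x$ and $\lambda$ with $\hat J(F)x=0$ and $\lambda^\top\hat J(F)=0$, and write $u_i=u_i(x)$. For every $\eta\in\ker G$,
$$\lambda^\top\hat J(\eta)x=\sum_i\lambda_i\,\eta_i\cdot u_i=0.$$
Otherwise $\hat J(F+\epsilon\eta)$ would have larger rank for small $\epsilon\ne0$.

Thus $(\lambda_iu_i)_i$ lies in the range of $G^\top$, as does $(u_i)_i$. Every field in that range preserves distances to first order, so
$$(u_i-u_j)\cdot(b_i-b_j)=0,\qquad(\lambda_iu_i-\lambda_ju_j)\cdot(b_i-b_j)=0.$$
Consequently $u_i\perp b_i-b_j$ for every $j$ in $\mathcal N_i:=\{j:\lambda_j\ne\lambda_i\}$. Also $u_i\perp F_i$. By (i),
$$u_i=0\quad\text{unless $b_i$ and the points $b_j$, $j\in\mathcal N_i$, are collinear.}\tag{20}$$

Next,
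$$\sum_j(\lambda_j-\lambda_i)G_jF_j=-\lambda_iw_0.$$
If $\mathcal N_i$ were empty, this would give $\lambda=0$. If it had one element, this would contradict (ii). Hence $|\mathcal N_i|\ge2$ for every $i$.

Choose $i$ with $u_i\ne0$. By (20), $b_i$ and the points indexed by $\mathcal N_i$ lie on one line. Choose $b_l$ off that line. Then $\lambda_l=\lambda_i$, so $\mathcal N_l=\mathcal N_i$, and (20) gives $u_l=0$. For $j\in\mathcal N_i$, the set $\mathcal N_j$ contains $i$ and $l$, so (20) gives $u_j=0$. The displacement $x$ thus fixes three non-collinear points. Hence $x=0$, a contradiction. ∎

### F. The number of carriers needed

The four lemmas together solve Problem 1.

**Theorem 1.** *Fix a load, a drag matrix $D\ge0$, a cable damping parameter $\zeta\ge0$, and a plan of rank $r$, flown as in Sec. II.*

**(a)** *Suppose $r\le5$, as is always the case when $n\le5$. For every $\xi_1>v_*/v_1$ there is $\kappa_1$ such that the load is unstable whenever*
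$$\xi\ge\xi_1\qquad\text{and}\qquad k\ge\kappa_1\xi^2.$$
*At least $6-r$ multipliers lie outside the unit circle, and exactly $6-r$ do if $\zeta>0$.*

**(b)** *Suppose $r=6$ and $\zeta>0$. For every $\xi_1>0$ there is $\kappa_1$ such that the load is stable whenever $\xi\ge\xi_1$ and $k\ge\kappa_1\xi^2$.*

**(c)** *Suppose $\zeta>0$. A plan is stable at every speed if and only if its rank is six. For $n\le5$, no plan is stable at every speed. For $n\ge6$, every plan becomes so after adding almost any sufficiently small constant internal force.*

*Proof.* Suppose the multiplier count in (a) fails for every choice of $\kappa_1$. Then it fails along a sequence with $\kappa\to\infty$ and $h\to h_0\in[0,1/\xi_1]$. Along it $k\ge\kappa\xi_1^2\to\infty$, so $K_k\to K$.

By Lemma 2, the reduced equation at $h_0$ has $6-r$ multipliers strictly outside the unit circle and $6-r$ strictly inside. Lemma 3 gives the asserted count far along the sequence, a contradiction. Instability follows by linearization.

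For (b), use the same argument. Now $V(s)=\{0\}$, and Lemma 3 sends all twelve multipliers to zero.

Part (c) follows from (a), (b) and Lemma 4. ∎

The limit can be bounded without knowing the plan.

**Corollary 1.** *Let $n\le5$ cables have length $L$. Consider all plans with tensions at most $\overline T$, path radii of curvature at least $\varrho$, and each cable within some cone of half-angle $\theta<\pi/2$. Every such plan satisfies*
$$v_*^2\le\frac{\overline TL}{\underline m}\Big(1+\frac{L\sum_i|b_i|}{I_B}\Big)\Big(1+\frac{3L}{2\varrho}\tan\theta+\frac{25}{4}\tan^2\theta\Big).$$
*Here $I_B=\min_{|\phi|=1}\sum_i|\phi\times(b_i-\bar b)|^2>0$, and $\bar b$ is the centroid of the attachment points.*

*Proof.* We have $\|x\|_B^2\ge I_B|\phi|^2$. Thus (2) gives $k_g\le\overline T/L+\overline T\sum_i|b_i|/I_B$. Substitute this and (6) into (9). ∎

## IV. Algorithm and Remarks

### A. A stability test for stiff damped cables

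Given a plan and a required speed $v$, the results above justify the following procedure for $\zeta>0$ and sufficiently large $k$.

1. Compute $r$ from $J$ at a generic phase. If $n\ge6$ and $r<6$, add a small random constant internal force and recompute.
2. If $r=6$, accept the plan.
3. If $r\le5$ and $v>v_*$, reject it.
4. Otherwise integrate (4) over one period. Accept if the spectral radius of the period map is below one, and reject if it is above one.

Only spectral radius exactly one is left undecided. Step 4 is needed because one mode may become unstable below $v_*$, whereas above $v_*$ there are $6-r$ unstable modes.

### B. Remarks about the model and the free parameters

**Remark 1 (Inextensible cables).** Suppose $n\le5$ cables are inextensible and $J(s)$ has rank $n$ at every phase. The load then moves on a smooth periodic constraint manifold, and (4) is its exact linearization. Lemma 2 gives instability for all $v>v_*$ directly. Smoothness of the plan suffices in this case.

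**Remark 2 (Carriers under position control).** Theorem 1 also holds for point-mass carriers with nominal feedforward and feedback force $-\beta(k\Delta_i+c\dot\Delta_i)$. Here $\Delta_i$ is the position error and $\beta>0$ is fixed.

The linearization has the form (1) in the variables $(x,\Delta)$, with $Jx$ replaced by the vector with components $q_i\cdot(u_i-\Delta_i)$ and $\sqrt\beta\,\Delta_i$. Its free directions have $\Delta=0$ and $x\in V(s)$, so the reduced equation is again (4). The proof of Lemma 3 applies in any dimension. Tight tracking by the carriers therefore does not remove the instability.

The next two propositions show that Theorem 1(a) needs both speed and stiffness.

**Proposition 1 (Slow flight).** *Let $D>0$ and $\zeta>0$, and suppose $K(s)$ is positive definite on $V(s)$ for every $s$. For each sufficiently small $\xi>0$, the load is stable for all sufficiently large $k$.*

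*Proof.* Normalize $M=I$. Choose an orthonormal basis $E(s)$ of $V(s)$ with $E^\top E'=0$. After a period it is multiplied by a constant orthogonal matrix, so its derivatives are bounded. For $x=E(\xi t)y$, equation (4) becomes
$$\ddot y+E^\top DE\,\dot y+\big(E^\top KE+O(\xi)\big)y=0.$$
For a small fixed $\beta>0$ and then small $\xi$, the function
$$\tfrac12|\dot y|^2+\tfrac12y^\top E^\top KEy+\beta\,y\cdot\dot y$$
is uniformly positive definite and has a uniformly negative definite derivative. Apply Lemma 3. ∎

**Proposition 2 (Soft cables).** *Let $n\ge3$, $D>0$ and $c=0$. For every plan there are $k_0,\kappa_0>0$ such that the load is stable whenever*
$$k_0\le k\le\kappa_0\xi^2.$$
*No sign condition on $K$ is needed.*

*Proof.* The phase average of $J^\top J$ is positive definite. Indeed, if $J(s)x=0$ for all $s$, Assumption 1 gives $u_i(x)=0$ for all $i$. Hence $A=J^\top J+K_k/k$ is bounded, and its average $\bar A$ is uniformly positive definite for large $k$.

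Use the time $\tau=\sqrt k\,t$, and set $\delta=k^{-1/2}$ and $\epsilon=\sqrt\kappa$. Equation (1) becomes
$$Mx_{\tau\tau}+\delta Dx_\tau+A(\tau/\epsilon)x=0.$$

Without the drag term, this is a Hamiltonian system in $Z=(x,\pi)$, where $\pi=Mx_\tau$. Let $\mathcal J$ be the standard symplectic matrix and $\bar H=\operatorname{diag}(\bar A,M^{-1})$. The period map is symplectic and equals $I+2\pi\epsilon\mathcal J\bar H+O(\epsilon^2)$. Its principal logarithm is therefore $2\pi\epsilon\mathcal JH$, with $H=\bar H+O(\epsilon)$ symmetric.

The associated periodic Floquet change of variables is $I+O(\epsilon)$. In the new variables, with the drag restored,
$$Z_\tau=\mathcal JHZ-\delta\,(0,DM^{-1}\pi)+O(\delta\epsilon)Z.$$
For $W=\frac12Z^\top HZ+\beta\delta\,x\cdot\pi$, we find
$$W_\tau/\delta=-\pi^\top M^{-1}(D-\beta M)M^{-1}\pi-\beta\,x^\top\bar Ax+O(\epsilon+\delta)|Z|^2.$$
Fix $\beta>0$ with $D>\beta M$. For small $\epsilon$ and $\delta$, the function $W$ is a strict quadratic Lyapunov function. ∎

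The turning of the cables thus has opposite effects in the two regimes. On stiff cables it rotates the free directions and destabilizes the load. On soft cables it spreads the axial stiffness of three cables over all six directions.

### C. Uniformly attached cables on a planar horizontal load

Let the $b_j$ be the consecutive vertices of a horizontal regular $n$-gon of radius $R$, centered at the center of mass. Denote their polar angles by $\varphi_j$, and let all cables have length $L$.

The vertical displacements of the vertices are exactly the combinations of the harmonics $0,\pm1$ in $j$. Their horizontal displacements are $p_{\rm h}+\psi\,e_3\times b_j$, where $p_{\rm h}$ is a horizontal translation and $\psi$ is the yaw.

**Example 2 (The alternating design of [1]).** Let $n$ be even. Use the perimeter cycle, with edge forces alternating between $c_1=A\cos s$ and $c_2=-A\sin s$. In the radial and tangential unit vectors $r_j,t_j$,
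$$f_j=\tfrac{m_Lg}{n}e_3-(c_1+c_2)\sin\tfrac\pi n\;r_j\pm(-1)^j(c_1-c_2)\cos\tfrac\pi n\;t_j.$$
In $f_j\cdot u_j$, the first two terms contribute only the harmonics $0,\pm1$. The last contributes a multiple of $(-1)^j(p_{\rm h}\cdot t_j+R\psi)$, with harmonics $n/2$ and $n/2\pm1$.

Twice per period $c_1=c_2$, and the rank falls to three. At every other phase it is four if $n=4$ and six if $n\ge6$. For $\zeta>0$, this design is therefore stable at every speed for even $n\ge6$. It has a speed limit for $n=4$.

We now compute that limit for small circles. Consider the plans
$$f_j=\frac{m_Lg}{n}\Big(e_3+\tan\theta\,\frac{Q(s)b_j}{R}\Big),\qquad Q(s)=\begin{pmatrix}\cos s&\sin s\\ \sin s&-\cos s\end{pmatrix},\tag{21}$$
where $Q$ acts on the horizontal plane. For $n=4$ we also allow $Q=\sqrt2\operatorname{diag}(-\cos s,\sin s)$, in axes parallel to the sides. This second choice is Example 2.

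In both cases $Q$ is symmetric, so the horizontal forces are internal. Every carrier flies a level circle at the constant speed $v=\xi L\sin\theta$.

**Proposition 3 (Sharpness).** *Let $I_L=\operatorname{diag}(I_0,I_0,2I_0)$ with $I_0\le m_LR^2/2$, and let $D>0$ and $\zeta>0$. The plans above have rank three if $n=3$ and rank four if $n\ge4$. As $\theta\to0$,*
$$v_*\longrightarrow v_0:=R\sqrt{m_LgL/I_0}.$$
*Fix $v>0$, then take $\theta$ sufficiently small and $k$ sufficiently large. The load is stable if $v<v_0$ and unstable if $v>v_0$. Hence, for each of $n=3,4,5$, Theorem 1(a) fails if $v_*$ is multiplied by any constant below one.*

*Proof.* Put $\epsilon=\tan\theta$. The condition $Jx=0$ says that the vertical displacement of vertex $j$ is
$$-\epsilon\,(Qb_j/R)\cdot(p_{\rm h}+\psi\,e_3\times b_j).$$
The translation contributes a first harmonic in $j$. The yaw contributes a second harmonic, which is nonzero except at finitely many phases per period. For (21), it is proportional to $\sin(s-2\varphi_j)$.

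For $n=3$, a second harmonic is also a first harmonic. For $n\ge4$, it forces $\psi=0$. Let $V_0$ consist of all planar motions if $n=3$, and of the horizontal translations otherwise. Then
$$V(s)=\{y+\epsilon\Lambda(s)y:\ y\in V_0\},$$
where $\Lambda(s)y$ is the pure tilt with vertical displacements $-(Qb_j/R)\cdot u_j(y)$. This gives the ranks.

Direct calculation gives $\underline m=2I_0/(nR^2)$, with $x^\top Mx=\underline m\|x\|_B^2$ on pure tilts. Since $\sum_j b_j=0$, equation (2) gives
$$x^\top Kx=\Big(\frac{m_Lg}{nL}+O(\epsilon)\Big)\|x\|_B^2\qquad\text{on }V(s).$$
By (7) and (9), $\limsup v_*\le v_0$. Theorem 1 then gives instability for $v>v_0$.

Now fix $v<v_0$. As $\theta\to0$, we have $\xi\to\infty$ and $\epsilon\xi\to v/L$. Tilts are $M$-orthogonal to $V_0$. Substituting $x=y+\epsilon\Lambda y$ into (4) therefore gives, on $V_0$,
$$M_0\ddot y+D_0\dot y+\Big(\frac{m_Lg}{nL}B_0+\frac{v^2}{L^2}\Lambda^\top M\Lambda''+\frac vL(D\Lambda')_0\Big)y=O(\epsilon)(|y|+|\dot y|).$$
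Here the subscript $0$ denotes restriction of a bilinear form to $V_0$, and $B_0$ represents $\|\cdot\|_B^2$.

The last coefficient has zero phase average. Each $Q'b_j/R$ is a uniformly rotating unit vector, so integration by parts gives
$$\langle y^\top\Lambda^\top M\Lambda''y\rangle=-\underline m\,\langle\|\Lambda'y\|_B^2\rangle=-\tfrac12\underline m\|y\|_B^2.$$
The averaged equation thus tends to
$$M_0\ddot y+D_0\dot y+\frac{\underline m}{2L^2}(v_0^2-v^2)B_0y=0.$$
Its first-order matrix $\mathcal A$ is Hurwitz.

The period is $t_p=2\pi/\xi\to0$, and the period map of (4) is $I+t_p(\mathcal A+o(1))$. Its eigenvalues lie inside the unit circle for small $\theta$. Lemma 3 gives stability for large $k$. Lemma 2 then forces $v\le v_*$, so $\liminf v_*\ge v_0$. ∎

For a ring with all its mass at radius $R$, the threshold is $v_0=\sqrt{2gL}$. For a cross of two uniform bars held at their ends, which is the shape used in the experiment of [1], it is $v_0=\sqrt{6gL}$. With $0.5$ m cables, this small-circle threshold is about $5.4$ m/s.

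## V. Conclusions and Future Work

Three non-stop carriers suffice for equilibrium of a suspended rigid load. For periodic analytic plans satisfying Assumption 1, six are necessary and sufficient for open-loop stability at every speed on sufficiently stiff damped cables. With fewer, every plan has the speed limit (9), which damping does not raise and whose constant is optimal. Suitably soft undamped cables, together with drag on the load, restore stability at high speed.

The stability statements are local, and the stiffness thresholds are not computed explicitly. The model omits cable mass, aircraft aerodynamics and collisions. No simulations or experiments are reported here. The obstruction does not apply to controllers that correct the carrier paths from load measurements, such as [5], for which (10) bounds from below the growth rate to be overcome in the stiff limit.

Three questions remain open. The first is whether the limit persists for aperiodic flights. The second is which plan has the largest stable speed under given tension and turning constraints. The third is the stability diagram when $k$ is comparable to $m_L\xi^2$.

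## References

[1] C. Gabellieri, Y. Shen, M. Paolucci, and A. Franchi, "Cyclic nullspace coordination: Perpetual flight of aerial carriers for static suspension," arXiv:2503.03481, 2025.

[2] C. Gabellieri and A. Franchi, "On the existence of static equilibria of a cable-suspended load with non-stopping flying carriers," in *Int. Conf. on Unmanned Aircraft Systems*, pp. 638–644, 2024.

[3] P. van Goor, C. Gabellieri, and A. Franchi, "The geometry of coordinated trajectories for non-stop flying carriers holding a cable-suspended load," arXiv:2603.17225, 2026.

[4] A. Franchi, A. Landi, and C. Gabellieri, "Aerial non-stop trajectories preserving the equilibrium of loads suspended by variable-length cables," arXiv:2609.12922, 2026.

[5] S. Girardello, G. Michieletto, A. Cenedese, A. Franchi, and C. Gabellieri, "Trajectory control of a suspended load with non-stopping flying carriers," arXiv:2510.11413, 2025.

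[6] P. Williams and W. Ockels, "Dynamics of towed payload system using multiple fixed-wing aircraft," *J. Guidance, Control, and Dynamics*, vol. 32, no. 6, pp. 1766–1780, 2009.

[7] E. Foss, A. Tai, C. Bosio, and M. W. Mueller, "Reducing the power required for multi-UAV tethered payload transportation via a rotating equilibrium," arXiv:2603.06955, 2026.

[8] N. Michael, J. Fink, and V. Kumar, "Cooperative manipulation and transportation with aerial robots," *Autonomous Robots*, vol. 30, pp. 73–86, 2011.

[9] M. Carricato and J.-P. Merlet, "Stability analysis of underconstrained cable-driven parallel robots," *IEEE Trans. on Robotics*, vol. 29, no. 1, pp. 288–296, 2013.

[10] M. Tognon, C. Gabellieri, L. Pallottino, and A. Franchi, "Aerial co-manipulation with cables: The role of internal force for equilibria, stability, and passivity," *IEEE Robotics and Automation Letters*, vol. 3, no. 3, pp. 2577–2583, 2018.

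[11] A. Franchi and A. Afifi, "Passive Cartesian stiffness in cable-suspended aerial manipulation via movable compliant anchors," arXiv:2609.40102, 2026.

[12] R. Bott, "On the iteration of closed geodesics and the Sturm intersection theory," *Comm. Pure Appl. Math.*, vol. 9, pp. 171–206, 1956.

[13] S. V. Bolotin and D. V. Treschev, "Hill's formula," *Russian Math. Surveys*, vol. 65, no. 2, pp. 191–257, 2010.

[14] H. Rubin and P. Ungar, "Motion under a strong constraining force," *Comm. Pure Appl. Math.*, vol. 10, pp. 65–87, 1957.

[15] F. Bornemann, *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Springer, 1998.

[16] K. Yagdjian, *The Cauchy Problem for Hyperbolic Operators*. Akademie Verlag, 1997.

[17] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.

[18] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

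[19] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.
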